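# Prediction When Only an Unknown Subset Obeys a Factor Model: A Cube-Root Minimax Rate under Moment Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak-factor methods seek a subset of predictors on which the factors are strong, but their theory assumes a factor model for the whole panel. We impose the model only on an unknown subset of $N_0$ out of $N$ predictors, with loadings of order $N^{-\nu/2}$ and two classical moment bounds on the errors. The other predictors may carry any number of factors and may be correlated with those errors. Suppose periods are exchangeable, the target is sub-Gaussian and driven by a fixed number of factors, $N\ge 2N_0$, and $N^\nu\le n:=\min(N_0,T)$. Then the minimax squared forecast error is

$$\frac{N^\nu}{N_0}+\Big(\frac{N^{2\nu}}{nT}\Big)^{1/3}$$

up to logarithmic factors. For $\nu=0$, $N_0\asymp T$ and $N$ polynomial in $T$, this is $T^{-2/3}$, against $T^{-1}$ when the subset is known and the bound $T^{-1/2}$ for $\ell_1$ methods. The upper bound extends to geometrically mixing series. It is attained by a procedure that does not run in polynomial time. We also show that, even with independent standard normal errors on the subset, the cost of not knowing the subset can exceed every power of $\log N$.

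**Keywords:** weak factors, supervised PCA, minimax rate, forecast combination, median of means

## 1 Introduction

Since Stock and Watson (2002), forecasters have summarized large panels by a few principal components. The theory of Bai and Ng (2002, 2006) supports this practice when factors are pervasive, and gives a squared forecast error of order $1/N+1/T$. Boivin and Ng (2006) observed that adding series can nevertheless make such forecasts worse.

Giglio, Xiu and Zhang (henceforth GXZ) address one source of the difficulty. They require the factors to be strong only on an unknown subset $I_0$, and they recover the relevant ones by supervised PCA. Their model still governs every predictor: all $N$ series share finitely many factors and have weakly dependent errors. This is a substantial restriction. A large panel can contain many local factors. It can also contain aggregates and professional forecasts, which may inherit the errors of the series they are built from.

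This paper asks how well one can forecast if the model holds on $I_0$ alone. We restrict the other predictors in only two ways: they obey our condition on dependence over time, and they do not predict the target beyond the factors. Two benchmarks frame the question. Take $\nu=0$, $N_0\asymp T$ and polynomial $N$. PCA on a known $I_0$ has squared error of order $T^{-1}$. Least squares over an $\ell_1$ ball needs no model outside $I_0$, and for bounded data it guarantees $T^{-1/2}$ up to logarithms (Juditsky and Nemirovski, 2000; Greenshtein and Ritov, 2004). That exponent cannot be improved for general convex combinations (Tsybakov, 2003).

Neither benchmark is the answer. With exchangeable periods and classical moment conditions on the errors in $I_0$, the minimax rate in this setting is $T^{-2/3}$ up to logarithms. Theorems 3.2 and 3.3 give the rate for all $N\ge2N_0$ and $N^\nu\le N_0\wedge T$. The lower bound already holds when half of the panel is valid. The upper bound shows that, at a given loading size, any number of further predictors costs only logarithmic factors.

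The upper bound rests on an oracle inequality that involves no factor model (Theorem 3.1). It says that a combination of predictors is easy to learn when their disagreement has a covariance matrix of small Frobenius norm. The procedure guesses a few valid portfolios, uses their averages as surrogate targets, and lets the real target choose among the guesses.

One might expect stronger assumptions on the errors to restore the known-subset rate up to logarithms. Theorem 3.4 shows that they do not. There are panels with $N\le T^3$ and an exact Gaussian one-factor model on $I_0$ for which every forecast loses a factor of order at least $\exp(\frac12\sqrt{\log T})$. When $\log N\asymp T^{1/4}\log T$, such panels attain our upper bound up to powers of $\log T$. We do not determine the exponent for exact factor models with polynomial $N$.

Our work belongs to the literature on supervised dimension reduction, including Bair et al. (2006), Bai and Ng (2008) and Huang et al. (2022). Hounyo and Li (2026) and Hou, Gao and Tsay (2026) treat weak factors with mixed frequencies and matrix-valued predictors. The guarantees in this literature rest on a factor model for the full panel.

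The problem is also related to list-decodable estimation, with series in the role of observations (Charikar, Steinhardt and Valiant, 2017; Diakonikolas, Kane and Stewart, 2018; Raghavendra and Yau, 2020). The idea of forming a list from untrusted data and choosing from it with trusted data is due to Charikar et al. Chen et al. (2025) trade list size for accuracy with Gaussian inliers. In the guarantees we know of, the error or the required number of valid series grows at least polynomially with $N/N_0$. That ratio is large precisely when factors are weak.

Several tools are borrowed. Our list construction refines Maurey's sampling argument (Pisier, 1981) using medians of means (Nemirovsky and Yudin, 1983; Lugosi and Mendelson, 2019). The last step is a progressive mixture (Yang and Barron, 1999; Catoni, 2004). Theorem 3.4 uses restrictions of polynomials to lines, as in low-degree testing (Arora and Sudan, 2003), on a Wenger graph (Cioabă, Lazebnik and Li, 2014).

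Section 2 sets out the model and the procedure, Section 3 states the results, and Section 4 concludes. All proofs are in the supplement.

## 2 Methodology

### 2.1 Notation

Write $\langle N\rangle=\{1,\dots,N\}$, and let $A_{[I]}$ collect the rows of $A$ indexed by $I$. The operator, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm MAX}$. For $a,b\in\mathbb R^T$, put $\langle a,b\rangle_T=a'b/T$ and $\|a\|_T^2=\langle a,a\rangle_T$. Throughout, $T\ge3$ and $n=N_0\wedge T$. Constants in $\lesssim$ depend only on the fixed numbers $K$ and $\kappa\ge12$ introduced below.

### 2.2 Model Setup

We observe $x_1,\dots,x_T\in\mathbb R^N$ and $y_2,\dots,y_T\in\mathbb R$, and wish to predict $y_{T+1}$. For an unknown set $I_0\subset\langle N\rangle$ of size $N_0$,

$$(x_t)_{[I_0]}=\beta f_t+u_t,\qquad y_{t+1}=m_t+z_{t+1},\qquad m_t=\alpha'f_t, \tag{1}$$

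where $f_t$ has dimension at most $K$. The matrices $X$, $F$, $U$ have columns $x_t$, $f_t$, $u_t$, and $m=(m_1,\dots,m_T)'$. The risk of a forecast is $\mathrm E(\widehat y_{T+1}-m_T)^2$.

**Assumption 1.** The triples $(x_t,f_t,z_{t+1})$, $t\le T$, are exchangeable. Given $(X,F)$, the $z_{t+1}$ are independent. For all real $s$,

$$\mathrm E(e^{sz_{t+1}}\mid X,F)\le e^{\kappa s^2/2},\qquad \mathrm Ee^{sm_t}\le e^{\kappa s^2/2},\qquad \mathrm E\|f_t\|^2\le\kappa .$$

This is the only assumption that involves predictors outside $I_0$, and they need not have any moments. Corollary 3.1 replaces exchangeability with mixing.

**Assumption 2.** For some $0\le\nu<1$, we have $\|\alpha\|\le\kappa$, $\|\beta\|_{\rm MAX}\le\kappa N^{-\nu/2}$ and $\lambda_{\min}(\beta'\beta)\ge\kappa^{-1}N_0N^{-\nu}$.

This is the loading condition of GXZ, restricted to $I_0$.

**Assumption 3.** $\mathrm Eu_t=0$, $\mathrm Ef_tu_t'=0$, and

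$$\text{(i) } \mathrm E\|U'U\|_{\rm F}^2\le\kappa(N_0^2T+N_0T^2),\qquad \text{(ii) } \mathrm E\|\beta'U\|_{\rm F}^2\le\kappa T\|\beta\|_{\rm F}^2 .$$

Bounds (i) and (ii) drive the classical analysis of PCA. For a suitable $\kappa$, they follow from Assumption 2 and Assumption C of Bai and Ng (2002). They also follow from moment versions of Assumptions 3 and 4(ii) of GXZ, since $\|U'U\|_{\rm F}^2\le n\|U\|^4$.

Let $\mathcal R$ denote the minimax risk over all sets $I_0$ and all laws satisfying (1) and Assumptions 1–3.

### 2.3 Prediction via Anchors

The main obstacle is that many subsets can look equally valid.

**Example 1.** Let $\nu=0$. Divide $2N_0$ predictors into $k$ pairs of equally sized sectors. Each predictor is the sum of a common shock, its sector's shock multiplied by $\epsilon\sqrt k$, and independent noise. Choose one sector from each pair. Their union follows a one-factor model, whose factor includes the average of the chosen sector terms. Assumption 3 holds if $k\epsilon^4\lesssim1/n$.

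All $2^k$ choices are compatible with the same law of $X$, and two typical choices give factors at squared distance of order $\epsilon^2$. Only the target distinguishes them, which requires $T\epsilon^2\gtrsim k$. The two constraints meet at $\epsilon^2\asymp(nT)^{-1/3}$.

We will show that no panel is much more ambiguous than this one. Let $\mathcal A\subset\mathbb R^N$ be a dictionary of $M\ge2$ portfolios, with paths $h_a=X'a\in\mathbb R^T$. For a distribution $P$ on $\mathcal A$ and a path $c$, define

$$\mu_P=\mathrm E_Ph_a,\qquad V_c(P)=T^{-1}\mathrm E_P(h_a-c)(h_a-c)',\qquad v(P)=\|V_{\mu_P}(P)\|_{\rm F}.$$

Suppose $\mu_Q$ is close to $m$, and call draws from $Q$ *anchors*. An average of $k$ anchors estimates $\mu_Q$ with squared error $\operatorname{tr}V_{\mu_Q}(Q)/k$, typically of order $1/k$. Searching over $k$ anchors costs about $k/T$, and balancing the two gives the rate $T^{-1/2}$.

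Anchors can instead be used to estimate the covariance of *every* portfolio with $\mu_Q$. Regressing their average on the panel would simply return the anchors, or copies of them. We therefore take a median over several groups of anchors. Matching the resulting covariances gives squared error of order $v(Q)/\sqrt k$. In the factor model with $\nu=0$, this is $(nk)^{-1/2}$, and balancing it against $k/T$ gives the cube root.

### 2.4 Iterative Screening and Recentering

**Algorithm 1: Prediction via anchors**

1. **Inputs:** $X$, $y_2,\dots,y_T$, $\mathcal A$, $\kappa$, and an integer $\bar k\ge256$.
2. **Initialization:** Set $J=\lceil\log_2T\rceil$ and $B=(8\kappa\log T)^{1/2}$. Let $r$ be the least odd integer above $8\log M$. Let $\mathrm{cl}(\cdot)$ clip its argument to $[-B,B]$.
3. For each $k\in\{256,\dots,\bar k\}$ and each array $G=(G_{jl})_{j\le J,\,l\le r}$ of $k$-tuples from $\mathcal A$, start at $c=0$. Repeat Lines 4–6 for $j=1,\dots,J$.
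4. **Screening:** For each $a\in\mathcal A$, compute
$$s_a=\operatorname*{median}_{l\le r}\ \frac1k\sum_{b\in G_{jl}}\langle h_a-c,h_b-c\rangle_T .$$
5. **Fitting:** Let $\widehat P$ minimize the convex function
$$L(P)=\|\mu_P-c\|_T^2-2\mathrm E_Ps_a+2k^{-1/2}\|V_c(P)\|_{\rm F}.$$
6. **Recentering:** Set $c=\mu_{\widehat P}$.
7. Record the final path as $c^G$, with prior weight $\pi_G=2^{-k}M^{-Jrk}$.
8. For $\tau\le T$, form weights that sum to one over $G$:
$$W_{G,\tau}\propto\pi_G\exp\Big\{-\frac1{4B^2}\sum_{t<\tau}\big(y_{t+1}-\mathrm{cl}(c^G_t)\big)^2\Big\}.$$
9. **Output:** $\widehat y_{T+1}=T^{-1}\sum_{\tau\le T}\sum_GW_{G,\tau}\,\mathrm{cl}(c^G_T)$.

The path $\mu_{\widehat P}$ is unique because $L$ is convex in $P$ and its first term is strictly convex in $\mu_P$. Lines 3–7 use $X$ alone and treat all periods symmetrically.

For the factor model we use the dictionary $\mathcal A_K$. It consists of all vectors with at most $K+1$ nonzero entries, each a multiple of $1/T$ of absolute value at most $NT$. Thus $\log|\mathcal A_K|\lesssim\log(NT)$.

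## 3 Asymptotic Theory

### 3.1 Rate of Convergence in Prediction

The first result places no structure on the predictors.

**Theorem 3.1.** *Under Assumption 1, for every distribution $Q$ on $\mathcal A$ and every integer $k\in[256,\bar k]$,*

$$\mathrm E(\widehat y_{T+1}-m_T)^2\lesssim \mathrm E\|\mu_Q-m\|_T^2+\frac{\mathrm E\,v(Q)}{\sqrt k}+\frac{k(\log T\log M)^2}{T}.$$

When $\mathcal A$ consists of the coordinate vectors, this is a result on forecast combination. Suppose some weighted group of forecasters is accurate on average, and their deviations from that average have $\mathrm E\,v(Q)\lesssim T^{-1/2}$. Then their combination can be learned at rate $T^{-2/3}$, up to logarithms, whatever the other forecasters report.

**Theorem 3.2.** *Suppose (1) and Assumptions 1–3 hold, and $N^\nu\le n$. Let $\Lambda=(\log T\cdot\log NT)^2$. With $\mathcal A=\mathcal A_K$ and $\bar k=T+256$,*

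$$\mathrm E(\widehat y_{T+1}-m_T)^2\lesssim\frac{N^\nu}{N_0}+\Big(\frac{\Lambda N^{2\nu}}{nT}\Big)^{1/3}+\frac\Lambda T. \tag{2}$$

The procedure uses no knowledge of $I_0$, $N_0$ or $\nu$. It needs no separation of eigenvalues or of screening statistics. The error conditions concern the single set $I_0$, although the algorithm searches over the whole panel.

**Corollary 3.1.** *Suppose $(x_t,f_t,z_{t+1})$ is strictly stationary, satisfies (1), and has absolute regularity coefficient at most $\kappa e^{-\ell/\kappa}$ at lag $\ell$. Put $\ell=\lceil3\kappa\log T\rceil$ and $T'=\lfloor T/\ell\rfloor\ge3$. Suppose $T'$ independent draws from the one-period law satisfy the conditions of Theorem 3.2. Then Algorithm 1, applied to periods $T-(T'-1)\ell,\dots,T-\ell,T$, satisfies (2) with $T'$ in place of $T$.*

### 3.2 Optimality of the Rate

**Theorem 3.3.** *If $N\ge2N_0$ and $N^\nu\le n$, then*

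$$\mathcal R\ge\frac1{128}\Big\{\frac{N^\nu}{N_0}+\Big(\frac{N^{2\nu}}{nT}\Big)^{1/3}\Big\}.$$

*The bound holds already over one-factor Gaussian laws with independent periods, in which $U$ is independent of the factor and of all other predictors. If $N_0\le T$, it also holds over the laws that satisfy Assumptions 1–3 and Assumption C of Bai and Ng (2002), with a sufficiently large universal constant in the latter.*

Since $1/T\le(nT)^{-1/3}$, Theorems 3.2 and 3.3 match up to the factor $\Lambda$.

In the laws used for the lower bound, a rescaled average over a known $I_0$ has risk $N^\nu/N_0$. The cube-root term is therefore entirely a cost of not knowing the subset. Up to logarithms, that cost is negligible when $N_0^2\lesssim N^\nu T$ and dominant when $N_0^2\gg N^\nu T$.

For $\nu=0$ and $N_0\asymp T$, no forecast has squared error of order $1/T$ uniformly over this class. The root-$T$ accuracy that GXZ obtain for inference thus requires more than classical conditions on $I_0$.

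### 3.3 Exact Factor Models

When the cube-root term dominates, the errors in Example 1 have large eigenvalues. Assumption 3 permits this, but the operator-norm condition of GXZ does not. We now show that the known-subset rate is out of reach even for ideal errors.

Let $\mathcal R_{\rm ex}$ be the minimax risk over the following subclass. There is one factor, $\nu=0$, and $\alpha$ and all loadings equal one. Periods are independent and Gaussian, and $u_t\sim\mathcal N(0,\mathbb I_{N_0})$ is independent of $f_t$. Predictors outside $I_0$ may still be correlated with $u_t$.

**Theorem 3.4.** *Let $q$ be prime, and let $d\ge2$ and $1\le D\le q/2$ be integers. For $N_0=q^d$ and $N=q^{d+D+1}$,*

$$\mathcal R_{\rm ex}\ge\frac1{16}\min\Big\{\frac{q}{dN_0},\ \frac1{4T}\binom{d+D}{d}\Big\}. \tag{3}$$

*Consequently:*

*(i) Along a sequence with $N_0=T\to\infty$ and $N\le T^3$,*

$$\mathcal R_{\rm ex}\ge\frac{\exp(\frac12\sqrt{\log T})}{64\,T}.$$

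*(ii) Along a sequence with $N_0=T\to\infty$ and $\log N\asymp T^{1/4}\log T$,*

$$T^{-1/2}/128\le\mathcal R_{\rm ex}\lesssim T^{-1/2}\log^4T .$$

Part (i) rules out every bound of the form $(\log NT)^C(1/N_0+1/T)$. Part (ii) identifies the exponent for exact factor models at one ultrahigh-dimensional scale. It also shows that the square on $\log N$ in $\Lambda$ cannot be lowered.

### 3.4 Tuning Parameter Selection

The algorithm needs only upper bounds for $K$ and $\kappa$. The cap $\bar k$ governs computation: with $\mathcal A_K$, the algorithm solves $\exp\{O(\bar k\log T\log^2NT)\}$ convex programs. For $\nu=0$ and $N_0\ge T$, the choice $\bar k=256+\lceil T^{1/3}\rceil$ already gives (2). For polynomial $N$, the number of programs is then subexponential in $T$ but not polynomial. We offer the procedure as a statistical benchmark and report no numerical results.

## 4 Conclusion

A subset with strong factors supports forecasts well beyond the usual $\ell_1$ rate, even when the rest of the panel is unmodeled. Under classical moment conditions and exchangeable periods, the price of not knowing that subset is a cube-root term, sharp up to logarithms.

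One case remains open. For exact factor models with $N_0=T$ and polynomial $N$, our bounds lie between $T^{-1}\exp(c\sqrt{\log T})$ and $T^{-2/3}$, up to logarithms.

## References

Arora, S. and M. Sudan (2003). Improved low-degree testing and its applications. *Combinatorica 23*, 365–426.

Bai, J. and S. Ng (2002). Determining the number of factors in approximate factor models. *Econometrica 70*, 191–221.

Bai, J. and S. Ng (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. *Econometrica 74*, 1133–1150.

Bai, J. and S. Ng (2008). Forecasting economic time series using targeted predictors. *Journal of Econometrics 146*, 304–317.

Bair, E., T. Hastie, D. Paul, and R. Tibshirani (2006). Prediction by supervised principal components. *Journal of the American Statistical Association 101*, 119–137.

Boivin, J. and S. Ng (2006). Are more data always better for factor analysis? *Journal of Econometrics 132*, 169–194.

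Catoni, O. (2004). *Statistical Learning Theory and Stochastic Optimization*. Springer.

Charikar, M., J. Steinhardt, and G. Valiant (2017). Learning from untrusted data. *STOC*.

Chen, Z., S. Compton, D. Kane, and J. Li (2025). High-accuracy list-decodable mean estimation. arXiv:2511.17822.

Cioabă, S., F. Lazebnik, and W. Li (2014). On the spectrum of Wenger graphs. *Journal of Combinatorial Theory B 107*, 132–139.

Diakonikolas, I., D. Kane, and A. Stewart (2018). List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*.

Giglio, S., D. Xiu, and D. Zhang. Prediction when factors are weak. Manuscript.

Greenshtein, E. and Y. Ritov (2004). Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli 10*, 971–988.

Hou, W., Z. Gao, and R. S. Tsay (2026). Supervised factor-augmented matrix regression with weak factors. arXiv:2611.08941.

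Hounyo, U. and Z. Li (2026). Supervised mixed-frequency learning for macro-financial forecasting when factors are weak. arXiv:2608.12589.

Huang, D., F. Jiang, K. Li, G. Tong, and G. Zhou (2022). Scaled PCA: A new approach to dimension reduction. *Management Science 68*, 1678–1695.

Juditsky, A. and A. Nemirovski (2000). Functional aggregation for nonparametric regression. *Annals of Statistics 28*, 681–712.

Lugosi, G. and S. Mendelson (2019). Sub-Gaussian estimators of the mean of a random vector. *Annals of Statistics 47*, 783–794.

Nemirovsky, A. and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Raghavendra, P. and M. Yau (2020). List decodable subspace recovery. *COLT*.

Stock, J. H. and M. W. Watson (2002). Forecasting using principal components from a large number of predictors. *Journal of the American Statistical Association 97*, 1167–1179.

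Tsybakov, A. (2003). Optimal rates of aggregation. *COLT*.

Yang, Y. and A. Barron (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics 27*, 1564–1599.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability 22*, 94–116.

# Supplement

## S1 Mathematical Proofs

### S1.1 Proof of Theorem 3.1

Put $\widehat m_\tau=\sum_GW_{G,\tau}\mathrm{cl}(c^G_\tau)$. Interchanging periods $\tau$ and $T$ interchanges those two entries of every $c^G$. It leaves $W_{G,\tau}$ unchanged, since these weights involve only entries $t<\tau$. Convexity and exchangeability therefore give

$$\mathrm E(\widehat y_{T+1}-m_T)^2\le\frac1T\sum_{\tau}\mathrm E\Big(\sum_GW_{G,\tau}\mathrm{cl}(c^G_T)-m_T\Big)^2=\mathrm E\|\widehat m-m\|_T^2 .$$

Let $\mathcal E=\{\max_t|m_t|\le B\}$. By Assumption 1, $\mathrm P(\mathcal E^c)\le2T^{-3}$. Since $|\widehat m_t|\le B$, the Cauchy–Schwarz inequality shows that $\mathcal E^c$ contributes $O(B^2T^{-3/2})=O(1/T)$.

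On $\mathcal E$, condition on $(X,F)$ and choose the array $G$ supplied by Lemma S1.1. Then

$$\|c^G-m\|_T^2\le2\|\mu_Q-m\|_T^2+\frac{32\,v(Q)}{\sqrt k}+\frac{2\|\mu_Q\|_T^2}{T},\qquad \log\frac1{\pi_G}\lesssim k\log T\log^2M .$$

Apply Lemma S1.2 to this $G$. Taking expectations, with $\|\mu_Q\|_T^2\le2\|\mu_Q-m\|_T^2+2\|m\|_T^2$ and $\mathrm Em_t^2\le\kappa$, proves the theorem. ∎

### S1.2 Proof of Theorem 3.2

For bounded $T$ the claim is trivial, since the forecast is clipped. Otherwise take $Q$ and $\gamma$ from Lemma S1.3, and identify each portfolio in the support of $Q$ with its coordinates on $I_0$. Then

$$h_a-m=F'(\beta'a-\alpha)+U'a,\qquad \mu_Q-m=U'\gamma .$$

By Assumptions 2 and 3(ii),

$$\mathrm E\|\mu_Q-m\|_T^2\le\|(\beta'\beta)^{-1}\alpha\|^2\,\kappa\|\beta\|_{\rm F}^2\lesssim N^\nu/N_0 .$$

Next, Lemma S1.3 gives

$$0\preceq V_{\mu_Q}(Q)\preceq V_m(Q)\preceq\frac{C}{T^3}F'F+\frac{CN^\nu}{N_0T}U'U,$$

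where $C$ depends only on $K$ and $\kappa$. The Frobenius norm is monotone on positive semidefinite matrices. Hence Assumptions 1 and 3(i) yield

$$\mathrm E\,v(Q)\lesssim T^{-2}+N^\nu(T^{-1}+N_0^{-1})^{1/2}\lesssim N^\nu n^{-1/2}.$$

Theorem 3.1 now bounds the risk by a multiple of

$$\frac{N^\nu}{N_0}+\frac{N^\nu}{\sqrt{nk}}+\frac{k\Lambda}T .$$

Choose $k=256+\lceil(N^{2\nu}T^2/(n\Lambda^2))^{1/3}\rceil$. This is at most $T+256$, because $N^\nu\le n\le T$ and $\Lambda\ge1$. Substitution gives (2). ∎

### S1.3 Proof of Corollary 3.1

Use the clipping level $B$ for sample size $T'$. The loss $(\widehat y_{T+1}-\mathrm{cl}(m_T))^2$ is at most $4B^2$, and is no larger than $(\widehat y_{T+1}-m_T)^2$.

For $T'$ observations spaced $\ell$ apart, replacing their joint law by the product of the marginals changes the expectation of a function with values in $[0,C]$ by at most $CT'$ times the mixing coefficient at lag $\ell$ (Yu, 1994, Corollary 2.7). Here the change is $O(B^2T^{-2})$. Also, $\mathrm E(m_T-\mathrm{cl}(m_T))^2\lesssim1/T'$. Theorem 3.2 for independent draws completes the proof. ∎

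### S1.4 Proof of Theorem 3.3

Write $\theta=N^{-\nu/2}$. In all laws below, $\alpha=1$, every loading equals $\theta$, and $z_{t+1}$ is independent standard normal noise. Unused predictors are set to zero.

**The first term.** Let $f_t$ and the entries of $u_t$ be independent standard normal variables. The conditional variance of $f_T$ given the data is $(1+N_0\theta^2)^{-1}$. Since $N_0\theta^2\ge1$, we obtain $\mathcal R\ge N^\nu/(2N_0)$.

**Construction for the second term.** Put

$$k_*=\lfloor(N^{2\nu}T^2/n)^{1/3}\rfloor\in[1,T],\qquad k=k_*\wedge N_0,\qquad \epsilon^2=\frac k{4T}.$$

Partition $\langle N_0\rangle$ into sets $S_1,\dots,S_k$ whose sizes differ by at most one. Then $p_j=|S_j|/N_0\in[1/(2k),2/k]$.

In each period, draw independent standard normal variables $g_0$, $g_{js}$ and $e_{is}$, for $s\in\{0,1\}$. Define $2N_0$ predictors by

$$x_{is}=\theta g_0+\theta\epsilon\,p_j^{-1/2}g_{js}+e_{is},\qquad i\in S_j .$$

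For $\omega\in\{0,1\}^k$, set

$$I_0=\{(i,\omega_j):i\in S_j,\ j\le k\},\qquad f^\omega=g_0+\epsilon\sum_j\sqrt{p_j}\,g_{j\omega_j}.$$

The residuals $u=x_{[I_0]}-\theta f^\omega\mathbf 1$ are uncorrelated with $f^\omega$ and with the other predictors. They are therefore independent of both. Their covariance matrix is

$$\Sigma=\mathbb I+\rho\Pi,\qquad \rho=N_0\theta^2\epsilon^2,$$

where $\Pi$ projects onto the vectors that are constant on each $S_j$ and orthogonal to $\mathbf 1$.

By the choice of $k$, we have $k\rho^2\le N_0^2/n$. As $k\le n$, it follows that $k\rho\le N_0$. Thus $\operatorname{tr}\Sigma\le2N_0$ and $\|\Sigma\|_{\rm F}^2\le4N_0^2/n$, and

$$\mathrm E\|U'U\|_{\rm F}^2=T(\operatorname{tr}\Sigma)^2+T(T+1)\|\Sigma\|_{\rm F}^2\le12(N_0^2T+N_0T^2).$$

Also $\Sigma\mathbf 1=\mathbf 1$ and $\mathrm{Var}(f^\omega)\le2$. Hence Assumptions 1–3 hold.

**The risk.** Reveal all shocks $g$ and $e$ to the forecaster. Their law does not depend on $\omega$. Let $\mathcal D$ contain these shocks for $t<T$ and the observed targets. For a forecast with finite risk, put $\widehat c_j=\mathrm E(\widehat y_{T+1}\,g_{j1,T}\mid\mathcal D)$. Bessel's inequality gives

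$$\mathrm E\{(\widehat y_{T+1}-f_T^\omega)^2\mid\mathcal D\}\ge\sum_j(\widehat c_j-\epsilon\sqrt{p_j}\,\omega_j)^2 .$$

Flipping $\omega_j$ changes the law of $\mathcal D$ by a Kullback–Leibler divergence of $(T-1)\epsilon^2p_j\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

For all real $c$ and $\Delta$, we have $c^2+(c-\Delta)^2\ge\Delta^2/2$. Integrating this against the minimum of the two densities shows that the $j$th term has expectation at least $\epsilon^2p_j/8$, averaged over uniform $\omega$. Therefore

$$\mathcal R\ge\frac{\epsilon^2}8=\frac k{32T}.$$

If $k=k_*$, this is at least $(N^{2\nu}/(nT))^{1/3}/64$. Otherwise $N_0<k_*\le T$, so $n=N_0$ and $N_0^2\le N^\nu T$. In that case the cube-root term is at most $N^\nu/N_0$. In both cases, combining with the first term proves the bound.

**The conditions of Bai and Ng.** Their Assumption C requires three things:

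- centered errors with bounded eighth moments;
- bounded average absolute sums of error covariances, over series and over time;
- a bounded fourth moment of $N_0^{-1/2}(u_s'u_t-\mathrm Eu_s'u_t)$ for all $s,t$.

The law used for the first term satisfies these. For the second term, let $N_0\le T$. Relabel the $2N_0$ series by a uniformly random permutation, common to all periods, and condition on the image of $I_0$. The resulting laws satisfy Assumptions 1–3. Their average risk is still at least $\epsilon^2/8$, since revealing the permutation can only help.

Each error is now a mixture of centered normal variables with variances at most $3$. The errors are serially uncorrelated. Two distinct series have covariance

$$\frac{\mathbf 1'\Sigma\mathbf 1-\operatorname{tr}\Sigma}{N_0(N_0-1)},$$

whose absolute value is at most $1/(N_0-1)$.

Finally, $u_s'u_t$ is unchanged by relabeling. It is a Gaussian quadratic form with variance at most $2\|\Sigma\|_{\rm F}^2\le8N_0$, so its fourth central moment is $O(N_0^2)$. All three requirements hold. ∎

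### S1.5 Proof of Theorem 3.4

**Lines.** Consider the lines in $\mathbb F_q^d$ with directions $w_s=(1,s,\dots,s^{d-1})$, $s\in\mathbb F_q$. There are $q^d=N_0$ of them, and each is parametrized by its first coordinate. Let $A$ be the line–point incidence matrix, and let $A_0=A(\mathbb I-q^{-d}\mathbf 1\mathbf 1')$.

We have $(A'Ag)(p)=\sum_{s,\tau\in\mathbb F_q}g(p+\tau w_s)$. The additive character indexed by $\zeta\in\mathbb F_q^d$ is thus an eigenvector of $A'A$, with eigenvalue $q\cdot\#\{s:\zeta'w_s=0\}$. For $\zeta\ne0$, the polynomial $s\mapsto\zeta'w_s$ has at most $d-1$ roots. Hence $\|A_0\|^2\le qd$.

**The panel.** Let $H=\binom{d+D}d$. Let $\epsilon^2$ be the minimum in (3), and put $\lambda^2=\epsilon^2q^{d-2}\le1/(qd)$.

In each period, draw independent standard normal variables $g_0$ and $g_{p,b}$, for $p\in\mathbb F_q^d$ and $b\in\mathbb F_q$. Independently draw a vector indexed by lines,

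$$e\sim\mathcal N(0,\ \mathbb I-\lambda^2A_0A_0').$$

For every line $\ell$ and every univariate polynomial $\phi$ of degree at most $D$, define the predictor

$$x_{\ell,\phi}=g_0+\lambda\sum_{p\in\ell}g_{p,\phi(p_1)}+e_\ell .$$

This gives $q^{d+D+1}=N$ predictors.

Each of the $q^H$ polynomials $\psi$ in $d$ variables of total degree at most $D$ selects the subset $I_0=\{(\ell,\psi|_\ell)\}$. Put $g^\psi=(g_{p,\psi(p)})_p$. Since $A\mathbf 1=q\mathbf 1$,

$$x_{[I_0]}=f^\psi\mathbf 1+u^\psi,\qquad f^\psi=g_0+\lambda q^{1-d}\mathbf 1'g^\psi,\qquad u^\psi=\lambda A_0g^\psi+e .$$

The vector $g^\psi$ is standard normal and $A_0\mathbf 1=0$. So $u^\psi\sim\mathcal N(0,\mathbb I)$ is independent of $f^\psi$, and $\mathrm{Var}(f^\psi)=1+\epsilon^2\le2$. With independent standard normal $z_{t+1}$, each $\psi$ gives a member of the exact subclass.

**The risk.** By the Schwartz–Zippel lemma, two distinct such polynomials agree on at most a fraction $D/q\le1/2$ of the points. Hence, for $\psi\ne\psi'$,

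$$\epsilon^2\le\mathrm E(f^\psi-f^{\psi'})^2\le2\epsilon^2 .$$

Reveal all shocks, and define $\mathcal D$ as in Section S1.4. The divergence between any two laws of $\mathcal D$ is at most $T\epsilon^2\le H/4$.

Given $\mathcal D$, a forecast is a function of the period-$T$ shocks. Estimate $\psi$ by the polynomial whose factor is nearest to this function in $L^2$. Whenever this estimate is wrong, the conditional risk is at least $\epsilon^2/4$. As $H\ge3$, Fano's inequality bounds the average error probability below by

$$1-\frac{H/4+\log2}{H\log q}\ge\frac14 .$$

This proves (3).

**Part (i).** Take $D=d$, a prime $q\in[d2^d,2d2^d]$, and $T=q^d$. Then $N=q^{2d+1}\le T^3$ and $H\ge2^d$, so $\mathcal R_{\rm ex}\ge2^d/(64T)$. Also $\log T\le2d^2\log2$, which gives $2^d\ge\exp(\frac12\sqrt{\log T})$.

**Part (ii).** Take $d=2$, $q\ge5$, $D=\lfloor\sqrt q\rfloor$ and $T=q^2$. Then $H\ge q/2$, so (3) gives $\mathcal R_{\rm ex}\ge1/(128q)$. Here $\Lambda\asymp T^{1/2}\log^4T$, and Theorem 3.2 gives the upper bound. ∎

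### S1.6 Technical Lemmas and Their Proofs

**Lemma S1.1.** *For every matrix $X$, every distribution $Q$ on $\mathcal A$ and every $k\ge256$, some array $G$ of $k$-tuples satisfies*

$$\|c^G-\mu_Q\|_T^2\le\frac{16\,v(Q)}{\sqrt k}+\frac{\|\mu_Q\|_T^2}T .$$

*Proof.* Fix the current center $c$. Write $\xi_a=h_a-c$, $\delta=\mu_Q-c$ and $S(P)=\|V_c(P)\|_{\rm F}$. Define

$$\sigma_a^2=\mathrm E_{b\sim Q}\langle\xi_a,\xi_b\rangle_T^2 .$$

Draw the $rk$ anchors of this iteration independently from $Q$. For fixed $a$, each group average in Line 4 has mean $\langle\xi_a,\delta\rangle_T$ and variance at most $\sigma_a^2/k$. By Chebyshev's inequality, it deviates by more than $2\sigma_a/\sqrt k$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-r/8}<1/M$. Thus some choice of anchors gives

$$|s_a-\langle\xi_a,\delta\rangle_T|\le2\sigma_a/\sqrt k\qquad\text{for all }a\in\mathcal A .$$

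For every distribution $P$ on $\mathcal A$,

$$(\mathrm E_P\sigma_a)^2\le\mathrm E_P\sigma_a^2=\operatorname{tr}\{V_c(P)V_c(Q)\}\le S(P)S(Q).$$

Consequently $\Delta(P)=\mathrm E_Ps_a-\langle\mu_P-c,\delta\rangle_T$ satisfies

$$|\Delta(P)|\le\frac{S(P)+S(Q)}{\sqrt k}.$$

Completing the square in Line 5 gives

$$L(P)+\|\delta\|_T^2=\|\mu_P-\mu_Q\|_T^2-2\Delta(P)+\frac{2S(P)}{\sqrt k}.$$

For every $P$, the right side is at least $\|\mu_P-\mu_Q\|_T^2-2S(Q)/\sqrt k$. At $P=Q$ it is at most $6S(Q)/\sqrt k$. Since $L(\widehat P)\le L(Q)$,

$$\|\mu_{\widehat P}-\mu_Q\|_T^2\le\frac{8S(Q)}{\sqrt k}.$$

Now $V_c(Q)=V_{\mu_Q}(Q)+T^{-1}\delta\delta'$, so $S(Q)\le v(Q)+\|\delta\|_T^2$. As $k\ge256$,

$$\|\mu_{\widehat P}-\mu_Q\|_T^2\le\frac{8\,v(Q)}{\sqrt k}+\frac12\|c-\mu_Q\|_T^2 .$$

Choose the anchors of the $J$ iterations successively, starting from $c=0$. Since $2^{-J}\le1/T$, the claim follows. ∎

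**Lemma S1.2.** *Under Assumption 1, on the event $\{\max_t|m_t|\le B\}$,*

$$\mathrm E\big(\|\widehat m-m\|_T^2\mid X,F\big)\le\min_G\Big\{4\|c^G-m\|_T^2+\frac{16B^2}T\log\frac1{\pi_G}\Big\}.$$

*Proof.* Condition on $(X,F)$. Put $\eta=1/(4B^2)$ and $\delta_{G,t}=\mathrm{cl}(c_t^G)-m_t$. Then $|\delta_{G,t}|\le2B$ and $|\delta_{G,t}|\le|c_t^G-m_t|$. Define

$$Z_\tau=\sum_G\pi_G\exp\Big\{-\eta\sum_{t\le\tau}(\delta_{G,t}^2-2z_{t+1}\delta_{G,t})\Big\},\qquad Z_0=\sum_G\pi_G\le1 .$$

The ratio $Z_t/Z_{t-1}$ is the $W_{\cdot,t}$-weighted average of the period-$t$ factors. Apply Jensen's inequality and the sub-Gaussian bound, noting that $2\eta\kappa\le1/2$. Then use $e^{-x}\le1-x/2$ on $[0,1]$. This gives

$$\mathrm E\Big(\log\frac{Z_t}{Z_{t-1}}\,\Big|\,z_2,\dots,z_t\Big)\le\log\sum_GW_{G,t}\,e^{-\eta\delta_{G,t}^2/2}\le-\frac\eta4\sum_GW_{G,t}\delta_{G,t}^2\le-\frac\eta4(\widehat m_t-m_t)^2 .$$

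On the other hand, $\mathrm E\log Z_T\ge\log\pi_G-\eta\sum_t\delta_{G,t}^2$ for each $G$. Summing over $t$ and comparing the two bounds proves the lemma. ∎

**Lemma S1.3.** *Under Assumption 2, let $\gamma=\beta(\beta'\beta)^{-1}\alpha$. For $T$ above a constant depending only on $K$ and $\kappa$, there is a distribution $Q$ on $\mathcal A_K$, supported on vectors that vanish outside $I_0$, such that*

$$\mathrm E_Qa=\gamma,\qquad \|\mathrm E_Qaa'\|\lesssim N^\nu/N_0,\qquad \|\beta'a-\alpha\|\lesssim1/T\quad Q\text{-almost surely}.$$

*Proof.* Assumption 2 gives $\|\gamma\|_{\rm MAX}\lesssim N^{\nu/2}/N_0$, and hence $\|\gamma\|_1\lesssim N^{\nu/2}$. Let $\varsigma_i$ be the sign of $\gamma_i$, with $\varsigma_i=1$ when $\gamma_i=0$. The compact polytope

$$\Big\{w\in\mathbb R^{I_0}:\ \beta'w=\alpha,\ \ \sum_i\varsigma_iw_i=\|\gamma\|_1,\ \ \varsigma_iw_i\ge0\text{ for all }i\Big\}$$

contains $\gamma$. It has at most $K+1$ equality constraints, so each vertex has at most $K+1$ nonzero entries.

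Write $\gamma$ as the mean of a random vertex. Round each coordinate randomly, without bias, to an adjacent multiple of $1/T$, and let $Q$ be the law of the result $a$. Rounding keeps zero entries at zero and does not reverse signs. Therefore

$$\mathrm E_Qa=\gamma,\qquad \mathrm E_Q|a_i|=|\gamma_i|,\qquad \|a\|_1\le\|\gamma\|_1+\frac{K+1}T,\qquad \|\beta'a-\alpha\|\lesssim\frac1T .$$

In particular, $a\in\mathcal A_K$ once $T$ is large enough.

For a unit vector $e$, the Cauchy–Schwarz inequality gives $(a'e)^2\le\|a\|_1\sum_i|a_i|e_i^2$. Taking expectations,

$$\mathrm E_Q(a'e)^2\lesssim N^{\nu/2}\|\gamma\|_{\rm MAX}\lesssim N^\nu/N_0 .\qquad ∎$$
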